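# The price of sub-additivity in the fast computation of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The historical Expected Shortfall can be computed quickly by discarding, step after step, the scenarios that do not look like the worst ones. We ask whether such a computation can remain sub-additive. Consider any algorithm that has the precision of $N$ Monte Carlo paths when the worst scenarios are obvious. If it is almost surely sub-additive, then it spends on average at least $N$ paths on every scenario of every non-degenerate Gaussian book, so that detection saves nothing. If sub-additivity may fail with probability $\eta$, we determine the optimal cost book by book, up to an initial variance estimation and to factors that do not depend on $\eta$, $N$ or the number of scenarios. The upper bound is attained by a multi-step algorithm that evaluates a sublinear function of all the scenarios' estimates without computing all of them. With separate paths for separate scenarios, its expectation is an exactly coherent risk measure on Gaussian books.

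## 1 Introduction

Under the Basel rules for market risk, capital is based on the Expected Shortfall (ES). The usual argument for this choice is sub-additivity [2]: merging two books should not increase the total charge.

In the historical version, a book has loss impacts $\mu^1,\dots,\mu^{n_s}$ in $n_s=253$ given scenarios, and its ES is the mean of the $n_w=6$ largest. Each impact is computed by Monte Carlo. The *uniform algorithm* prices every scenario with $N$ paths and averages the $n_w$ largest results. It is sub-additive when all books are run on the same paths, but it costs $n_sN$ evaluations. Bouchard, Reghai and Virrion [6] obtain a much better precision from a fixed budget $K$ by eliminating scenarios over a few launches of the pricer; see also [11]. They study the error for one book at a time.

Different books, however, lead to different eliminations. Does a fast computation keep the property for which ES was chosen, and what does it cost to enforce it?

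The closest work on the axiomatic side is that of Aichele, Cialenco, Jelito and Pitera [1]. They characterize the coherent functions of a sample and show that estimators of a coherent risk measure need not be coherent. Their sample is fully observed, so no question of cost arises. On the algorithmic side, racing methods [5, 8, 13] find the largest among many long averages with high probability. Their cost depends on the input and reaches that of the uniform algorithm in the presence of ties. This does not solve our problem under a fixed budget, because the sum of two easy books can be a hard one. To our knowledge, the question has not been considered before.

The answer depends on the sense in which sub-additivity is required.

* *Almost surely.* The uniform algorithm is optimal, with no loss in the constant (Proposition 2.3).
* *With probability $1-\eta$.* Let $\Delta_i$ be the distance from scenario $i$ to the worst ones, and let $\bar\sigma^2$ be the largest variance. Reaching an error $\varepsilon$ on a given book, even with probability $1/2$ only, has a cost of order
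$$H_\eta(\varepsilon):=n_wN+\sum_{i=1}^{n_s}\min\Big\{N,\frac{\bar\sigma^2\log(1/\eta)}{(\Delta_i+\varepsilon)^2}\Big\}.\tag{1}$$
Corollary 4.1 gives the precise statement.
* *In expectation.* Exact sub-additivity on Gaussian books is compatible with fast detection (Proposition 3.6).

Sums like (1) are familiar from best-arm identification [8, 12], where the answer must be *correct* with probability $1-\eta$. Those lower bounds do not apply here, since we only ask that three outputs be consistent with each other. Our proof uses a change of measure in which a simulation is altered after a number of draws, an idea found in [14]. We apply it to two books at once, with complementary alterations. A comparable gap between requirements for every realization and in expectation is known for truthful bandit mechanisms [3, 4].

Section 2 contains the lower bounds and Section 3 the algorithm. They are compared in Section 4. A concentration estimate is deferred to the Appendix.

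## 2 Lower bounds on the computation cost

### 2.1 Books and algorithms

Fix $1\le n_w<n_s$. For $y\in\mathbb R^{n_s}$, let $\mathrm{es}(y)$ be the mean of its $n_w$ largest coordinates and $y^{(n_w)}$ the smallest of these. The map $\mathrm{es}$ is sublinear and non-decreasing. We write $\mathbf 1_I$ and $\mathbf 1_i$ for the indicator vectors of $I$ and $\{i\}$.

A *book* is a square integrable $\mathbb R^{n_s}$-valued random variable $X$ on a fixed space of paths. We set
$$\mu=\mathbb E[X],\quad \mathrm{ES}(X)=\mathrm{es}(\mu),\quad \Delta_i=(\mu^{(n_w)}-\mu^i)_+,\quad\sigma_i^2=\mathrm{Var}[X^i],\quad\bar\sigma=\max_i\sigma_i .$$
The path space carries a sequence of independent standard Gaussian variables. The *Gaussian books* are the affine functions of finitely many of them, and form a vector space $\mathcal G$. For $X\in\mathcal G$, let $\varsigma_i^2$ be the conditional variance of $X^i$ given the other components. We call $X$ *non-degenerate* if all the $\varsigma_i$ are positive.

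Let $\omega_1,\dots,\omega_J$ be independent paths, with $J$ finite but as large as needed. The *table* of $X$ is $(X^i_j)_{i,j}:=(X^i(\omega_j))_{i,j}$. An *algorithm* $A$ with budget $K$ reads at most $K$ entries of any table and returns a real number. Each decision is a measurable function of the entries already read and of an independent seed $U$. We write $A(X)$ for the output on the table of $X$, and $R_i$ for the number of entries read in row $i$. All books are run with the same paths and seed.

Some precision must be required, since $A=0$ is sub-additive. We require it only when the worst scenarios are obvious. For $|I|=n_w$, set
$$e_M:=A(X+M\mathbf 1_I)-M-\frac1{n_w}\sum_{i\in I}\mu^i,\qquad d:=\frac1{n_w\sqrt N}\sum_{i\in I}\sigma_i .$$
For large $M$, $e_M$ is the error on the book $X+M\mathbf 1_I$. The number $d$ bounds the standard deviation obtained by pricing the scenarios of $I$ with $N$ paths, whatever their correlation.

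**Definition 2.1.** An algorithm is

* *$\eta$-sub-additive* if $\mathbb P[A(X+Y)>A(X)+A(Y)]\le\eta$ for all $X,Y\in\mathcal G$;
* *$N$-accurate* if $\limsup_{M\to\infty}\mathbb P[|e_M|>x]\le1/16$ for all $X\in\mathcal G$, all $I$ and all $x>4d$;
* *strongly $N$-accurate* if, for all $X\in\mathcal G$ and all $I$, $A(X)$ is square integrable, $\mathbb E[e_M]\to0$ and $\limsup_{M\to\infty}\mathbb E[e_M^2]\le d^2$.

Strong accuracy implies accuracy, by Chebyshev's inequality.

### 2.2 The multi-step estimator is not sub-additive

Let $\hat\mu^i_\ell$ be the mean of the first $N_\ell$ entries of row $i$. At step $\ell<L$, the deterministic algorithm of [6] keeps the $q_\ell$ remaining scenarios with the largest $\hat\mu^i_\ell$, where $q_{L-1}=n_w$. Its output $\widehat{\mathrm{ES}}$ is the mean of $\hat\mu_L^i$ over the survivors. On $X+M\mathbf 1_I$, it selects $I$ outside an event of probability $O(e^{-cM^2})$, so it is strongly $N_L$-accurate. For the same reason, the uniform algorithm is strongly $N$-accurate.

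**Proposition 2.2.** *Assume that $q_1<n_s$ and $N_1<N_L$. Then $\widehat{\mathrm{ES}}$ is not $\eta$-sub-additive for any $\eta<\frac1{2\pi}\arccos\sqrt{N_1/N_L}$. Its expectation is not sub-additive on $\mathcal G$ either.*

For the schedule tested in [6], where $N_1=6\,000$ and $N_L=1\,235\,666$, this threshold is about $0.24$.

*Proof.* Take $X=(z+\xi)\mathbf 1_1$, with $\xi$ standard Gaussian, and $Y=M\mathbf 1_1$. Let $\hat\mu_\ell$ be the means of the first row of $X$. As $M\to\infty$, $\widehat{\mathrm{ES}}(X+Y)-\widehat{\mathrm{ES}}(Y)\to\hat\mu_L/n_w$ almost surely and in $\mathbb L^1$. Moreover, $\widehat{\mathrm{ES}}(X)=1_{F^c}\,\hat\mu_L/n_w$, where $F\supset\{\hat\mu_1<0\}$ is the event that scenario 1 is discarded.

For $z=0$, the first claim follows from $\mathbb P[\hat\mu_1<0<\hat\mu_L]=\frac1{2\pi}\arccos\sqrt{N_1/N_L}$. For $z>0$, we have $\mathbb E[(\hat\mu_\ell)_-]\le\mathbb E[(\hat\mu_1)_-]\le\mathbb P[\hat\mu_1<0]$. Conditioning on the step at which scenario 1 is discarded gives
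$$\mathbb E[\hat\mu_L1_F]\ge\big((1-N_1/N_L)z-L\big)\,\mathbb P[\hat\mu_1<0],$$
which is positive for large $z$. ∎

### 2.3 General lower bounds

**Proposition 2.3.** *Let $A$ be $0$-sub-additive and strongly $N$-accurate. Then, on every non-degenerate $X\in\mathcal G$,*
$$\mathbb E[R_i]\ge N\quad\text{for all } i\le n_s .$$
*In particular $K\ge n_sN$, which is the cost of the uniform algorithm.*

**Proposition 2.4.** *Let $A$ be $\eta$-sub-additive and $N$-accurate, with $0<\eta\le1/100$. Let $X\in\mathcal G$ be non-degenerate, and let $\varepsilon\ge0$ satisfy $\mathbb P[A(X)\le\mathrm{ES}(X)+\varepsilon]\ge1/2$. Then, on the book $X$,*
$$\mathbb E[R_i]\ge2^{-18}\min\Big\{N,\frac{\varsigma_i^2\log(1/\eta)}{(\Delta_i+n_w\varepsilon+4n_w\bar\sigma/\sqrt N)^2}\Big\}\quad\text{for all } i\le n_s .$$

We comment on these bounds before proving them. The first holds however far scenario $i$ is from the worst ones. The schedule quoted above has a budget of $10^7$, and an almost surely sub-additive algorithm with the same strong accuracy needs more than $3\times10^8$. The second says that an algorithm can neglect a scenario only by overcharging the book.

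Both rest on the same construction. We add a loss $h$ in scenario $i$ of a first book, on the paths that the algorithm does not read. We add the same loss to a second, very noisy book, on the remaining paths. The first run does not see the change and the second hardly reacts to it. The sum of the two books, however, carries the loss on every path.

Fix a non-degenerate $X\in\mathcal G$, an index $i$, numbers $h,b,M>0$ and an integer $r\ge0$. Choose $I\ni i$ such that $\sum_{k\in I}\mu^k=n_w\mathrm{ES}(X)-\Delta_i$. Let $Y=M\mathbf 1_I+b\xi'\mathbf 1_i$, with $\xi'$ standard Gaussian and independent of $X$. Denote the tables of $X$ and $Y$ by $\mathbf x$ and $\mathbf y$.

Let $S$ be the set of columns of the first $\min(R_i,r)$ entries read in row $i$ during the run on $\mathbf x$. Define $\tilde{\mathbf x}$ by adding $h$ to the entries $(i,j)$ of $\mathbf x$ with $j\notin S$. Define $\tilde{\mathbf y}$ by adding $h$ to the entries $(i,j)$ of $\mathbf y$ with $j\in S$.

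**Lemma 2.5.**

*(a) $\tilde{\mathbf x}+\tilde{\mathbf y}$ is the table of $X+h\mathbf 1_i+Y$, and $A(\tilde{\mathbf x})=A(X)$ on $\{R_i\le r\}$.*

*(b) Given $(U,\mathbf x)$, the law of $\tilde{\mathbf y}$ is obtained from that of $\mathbf y$ through the density $Z=\exp\big(\frac hb\sum_{j\in S}\xi'_j-\frac{h^2|S|}{2b^2}\big)$.*

*(c) The relative entropy of the law of $(U,\tilde{\mathbf x},\tilde{\mathbf y})$, with respect to the joint law of $U$ and of the tables of $X+h\mathbf 1_i$ and $Y$, is at most $\frac{rh^2}2(\varsigma_i^{-2}+b^{-2})$.*

*Proof.* On $\{R_i\le r\}$, no entry read in the run on $\mathbf x$ is modified, which gives (a). Item (b) is the formula for a Gaussian shift.

For (c), condition on $U$ and on the rows $k\ne i$ of $\mathbf x$. Row $i$ is then a fixed vector plus $\varsigma_i\xi$, where $\xi$ is standard Gaussian in $\mathbb R^J$. For each set $T$, the event $\{S=T\}$ depends only on $(\xi_j)_{j\in T}$. Hence $\tilde\xi:=\xi+(h/\varsigma_i)\mathbf 1_{S^c}$ satisfies $S(\tilde\xi)=S(\xi)$ and has the density
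$$z\mapsto\prod_{j\in S(z)}\varphi(z_j)\prod_{j\notin S(z)}\varphi(z_j-h/\varsigma_i),$$
where $\varphi$ is the standard Gaussian density. Its log-likelihood ratio against the fully shifted law, evaluated at $\tilde\xi$, is
$$\sum_{j\in S}\Big(\frac{h^2}{2\varsigma_i^2}-\frac{h\xi_j}{\varsigma_i}\Big).$$
The event $\{j\in S\}$ does not depend on $\xi_j$, so the expectation of this sum is at most $rh^2/(2\varsigma_i^2)$. Since $S$ is a function of $(U,\tilde{\mathbf x})$, we conclude by (b) and the chain rule. ∎

*Proof of Proposition 2.3.* Take $r=K$, so that $|S|=R_i$. The entropy in (c) is finite, so the modified law is absolutely continuous with respect to that of a pair of Gaussian books. Together with (a), this gives
$$A(X+h\mathbf 1_i+Y)\le A(X)+A(\tilde{\mathbf y})\quad\text{a.s.}$$
As $M\to\infty$, the left-hand side has expectation $M+\mathrm{ES}(X)+(h-\Delta_i)/n_w+o(1)$. Set $e:=A(Y)-M$. By (b) and the Cauchy–Schwarz inequality,
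$$\mathbb E[A(\tilde{\mathbf y})]-M=\mathbb E[e]+\mathbb E[e(Z-1)]\le\frac b{n_w\sqrt N}\Big(\mathbb E\big[\exp(h^2R_i/b^2)\big]-1\Big)^{1/2}+o(1).$$
Letting $M\to\infty$ and then $b\to\infty$, we obtain
$$h\Big(1-\sqrt{\mathbb E[R_i]/N}\Big)\le\Delta_i+n_w\big(\mathbb E[A(X)]-\mathrm{ES}(X)\big).$$
This holds for all $h>0$, which forces $\mathbb E[R_i]\ge N$. ∎

*Proof of Proposition 2.4.* Set $D=\Delta_i+n_w\varepsilon+4n_w\bar\sigma/\sqrt N$ and
$$h=2D,\qquad b=\frac{D\sqrt N}{10},\qquad r=\Big\lfloor2^{-15}\min\Big\{N,\frac{\varsigma_i^2\log(1/\eta)}{D^2}\Big\}\Big\rfloor .$$
Then $rh^2/(2b^2)=200r/N\le1/128$. By (b) and Pinsker's inequality, the laws of $(U,\tilde{\mathbf y})$ and $(U,\mathbf y)$ are within $1/16$ in total variation.

We apply $N$-accuracy to $Y$ and to $X+h\mathbf 1_i+Y$. Outside an event of probability at most $3/16+o(1)$ as $M\to\infty$,
$$A(\tilde{\mathbf y})\le M+\frac{4.5\,b}{n_w\sqrt N},\qquad A(\tilde{\mathbf x}+\tilde{\mathbf y})\ge M+\mathrm{ES}(X)+\frac{h-\Delta_i}{n_w}-\frac{4.5\,b+4n_w\bar\sigma}{n_w\sqrt N}.$$
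These imply $A(\tilde{\mathbf x}+\tilde{\mathbf y})-A(\tilde{\mathbf y})\ge\mathrm{ES}(X)+\varepsilon+D/(10n_w)$. Let $p$ be the probability that $A(\tilde{\mathbf x}+\tilde{\mathbf y})>A(\tilde{\mathbf x})+A(\tilde{\mathbf y})$. By (a),
$$p\ge\tfrac12-\mathbb P[R_i>r]-\tfrac3{16}-o(1).$$

For the Gaussian pair $(X+h\mathbf 1_i,Y)$, the same event has probability at most $\eta$. The data processing inequality and (c) yield
$$p\log(1/\eta)-\log2\le2^{-14}\log(1/\eta)+1/128,$$
so that $p\le3/16$. Hence $\mathbb P[R_i>r]\ge1/8$, and $\mathbb E[R_i]\ge(r+1)/8$. ∎

## 3 A sub-additive adaptive algorithm

### 3.1 The algorithm

The parameters are an even integer $N_1$, a number of steps $L$, and real numbers $\beta>0$ and $B\ge4n_wN$, where
$$N_\ell=4^{\ell-1}N_1,\quad N=N_L,\quad N_0=0,\quad\delta N_\ell=N_\ell-N_{\ell-1},\quad a_\ell=N_\ell^{-1/2}.$$
The first step provides a scale for the noise:
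$$\hat\sigma_i^2:=\frac1{N_1}\sum_{j\le N_1/2}(X^i_{2j}-X^i_{2j-1})^2,\qquad s:=\beta\max_i\hat\sigma_i .$$
Note that $s$ is a seminorm of the table.

Set $u^i_1=\hat\mu^i_1$. Let $u^i_{\ell+1}$ be the projection of $\hat\mu^i_{\ell+1}$ on the interval with centre $u^i_\ell$ and radius $\beta\hat\sigma_ia_{\ell+1}$. This defines $u^i_\ell$ for all $(i,\ell)$, although only some of these values will be computed. Since $a_{\ell+1}=a_\ell-a_{\ell+1}$,
$$|u^i_k-u^i_\ell|\le s(a_\ell-a_k)\quad\text{for }\ell\le k.\tag{2}$$
An array satisfying (2) is called *$s$-regular*.

For any array $u$ and any $s\ge0$, let $\mathcal Y(u,s)$ be the set of $y\in\mathbb R^{n_s}$ such that
$$y\ge u_L\quad\text{and}\quad\sum_{i\le n_s}\max_{\ell\le L}N_\ell\Big(3s-\frac{y^i-u^i_\ell}{a_\ell}\Big)_+\le Bs.\tag{3}$$
Our target is the value of the linear program
$$G(u,s):=\min\{\mathrm{es}(y):y\in\mathcal Y(u,s)\}.$$
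It satisfies $\mathrm{es}(u_L)\le G(u,s)\le\max_{i,\ell}u^i_\ell+3s$. For $s>0$, the second constraint reads $\sum_i\max_\ell c^i_\ell(y^i)\le B$, with
$$c^i_\ell(t):=N_\ell\Big(3-\frac{t-u^i_\ell}{sa_\ell}\Big)_+ .$$
The quantity $\max_\ell c^i_\ell(t)$ is a convex proxy for the number of paths needed to check that scenario $i$ lies below $t$. Thus $G$ is the smallest ES of a vector of upper bounds that one can afford to check. The construction is in the spirit of the shortfall risk measures of [9]. If $u$ is $s$-regular, then
$$c^i_\ell(t)\le4N_\ell\quad\text{for } t\ge u^i_L.\tag{4}$$

To compute $G$, we use the indices $v^i_\ell:=u^i_\ell+2sa_\ell$. By (2),
$$s(a_\ell-a_k)\le v^i_\ell-v^i_k\le3s(a_\ell-a_k)\quad\text{for }\ell\le k.\tag{5}$$
Give the entry $(i,k)$ the mass $\delta N_k$, set $B'=B+n_wN$, and define for any array $w$
$$\Theta(w):=\inf\Big\{t\in\mathbb R:\sum_{i,k}\delta N_k1_{\{w^i_k>t\}}\le B'\Big\}.$$

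Start from $\mathfrak I_0=\{1,\dots,n_s\}$. Step $\ell=1,\dots,L$ is as follows.

1. Price the scenarios of $\mathfrak I_{\ell-1}$ up to $N_\ell$ paths. Stop if $\ell=L$ or $s=0$.
2. Let $\ell_i$ be the last level reached by scenario $i$. Set $w^i_k=v^i_k$ for $k\le\ell_i$, and $w^i_k=v^i_{\ell_i}-3s(a_{\ell_i}-a_L)$ for $k>\ell_i$.
3. Set $\theta_\ell=\Theta(w)$ and $\mathfrak I_\ell=\{i\in\mathfrak I_{\ell-1}:v^i_\ell\ge\theta_\ell\}$.

After stopping, complete each row of $u$ by repeating its last computed value. Call the resulting array $u'$, and return $A^\star:=G(u',s)$.

As in [6], each step is one launch of the pricer and keeps the highest ranked scenarios. The main difference lies in the final formula.

### 3.2 A-priori bound on the cost

**Proposition 3.1.** *On every table, the algorithm reads at most $16n_sN_1+80B$ entries, and $A^\star=G(u,s)$.*

In other words, the output is the one that we would have obtained by pricing every scenario with $N$ paths and evaluating $G$.

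*Proof.* If $s=0$, then $u'=u$ after one step. If $n_sN\le B'$, then $\Theta=-\infty$, nothing is discarded, and the cost is at most $B'$. We exclude these cases.

Then $\theta:=\Theta(v)$ is finite. The entries with $v^i_k>\theta$ have mass at most $B'$, and those with $v^i_k\ge\theta$ have mass greater than $B'$. By (5), $w\le v$ at each step, so $\theta_\ell\le\theta$. Consequently,
$$v^i_\ell<\theta\quad\text{if } i\text{ is discarded at step }\ell.\tag{6}$$

*Cost.* Consider step $\ell$. By (5) and (6), an entry with $v^i_k\ge\theta$ is either known or belongs to a scenario of $\mathfrak I_{\ell-1}$. In both cases $w^i_k\ge\theta-3s(a_\ell-a_L)$. These entries have mass greater than $B'$, so $\theta_\ell>\theta-3sa_\ell$. If $i\in\mathfrak I_\ell$ and $\ell\ge3$, then (5) gives
$$v^i_{\ell-2}\ge v^i_\ell+3sa_\ell>\theta .$$
The entries of row $i$ above $\theta$ then have mass at least $N_{\ell-2}=N_{\ell+1}/64$. Each scenario therefore receives either at most $N_3=16N_1$ paths, or at most $64$ times the mass of its entries above $\theta$. The total is at most $16n_sN_1+64B'$, and $B'\le5B/4$.

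*Value.* Let $y\in\mathcal Y(u,s)$ and $t=y^{(n_w)}$. Replacing $y$ by $y\vee t$ preserves (3) and $\mathrm{es}(y)$. We may thus assume that $y\ge t$, with equality for all but at most $n_w-1$ indices.

Since $v^i_\ell>t$ implies $c^i_\ell(t)>N_\ell$, the mass of the entries of row $i$ above $t$ is at most $\max_\ell c^i_\ell(t)$. It is also at most $N$. The total mass above $t$ is thus at most $B+(n_w-1)N$, and so $t\ge\theta$.

If $i$ is discarded at step $\ell$ and $k>\ell$, then (2) for $u'$ and (6) give
$$u'^{\,i}_k+3sa_k\le u^i_\ell+sa_\ell+2sa_k\le v^i_\ell\le\theta\le y^i .$$
The completed entries of $u'$ therefore contribute nothing to (3), and $y\ge u'_L$. Hence $y\in\mathcal Y(u',s)$ and $G(u',s)\le G(u,s)$. The array $u'$ is $s$-regular and leads to the same eliminations as $u$. We can therefore exchange their roles, which gives equality. ∎

**Remark 3.2.** The second part of the proof only uses that $v^i_\ell\le\theta$ for discarded scenarios. This also holds if one keeps a fixed number $q_\ell\ge B'/N_\ell$ of highest ranked scenarios, because $(q_\ell+1)N_\ell>B'$. Steps without elimination can be merged into one launch. Deterministic thresholds as in [6], with as few as two launches, thus return the same number $G(u,s)$, at the cost $\sum_\ell q_{\ell-1}\delta N_\ell$.

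### 3.3 Sub-additivity and error bound for sub-gamma distributions

We use a scale-free form of Bernstein's condition, for a known $\kappa\ge1$. Gaussian books satisfy it with $\kappa=1$.

**Assumption 1.** $\mathbb E|X^i-\mu^i|^p\le\frac{p!}2\kappa^{p-2}\sigma_i^p$ for all $i\le n_s$ and all integers $p\ge3$.

**Proposition 3.3.** *Let $0<\eta\le1/100$, $\Lambda\ge\log(9n_sL/\eta)$, $\beta=7\sqrt\Lambda$ and $N_1\ge100\kappa^2\Lambda$.*

*(i) If $X$, $Y$ and $X+Y$ satisfy Assumption 1, then $A^\star(X+Y)\le A^\star(X)+A^\star(Y)$ with probability at least $1-\eta$.*

*(ii) If $X$ satisfies Assumption 1, then, with probability at least $1-\eta/3$,*
$$|A^\star(X)-\mathrm{ES}(X)|\le\max\big\{\varepsilon,\ \|\hat\mu_L-\mu\|_\infty\big\}$$
*for every $\varepsilon>0$ such that*
$$4n_wN+\sum_{i\le n_s}\min\Big\{4N,\frac{6s^2}{(\Delta_i+\varepsilon)^2}\Big\}\le B.\tag{7}$$

*(iii) $A^\star$ is $N$-accurate.*

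Item (i) requires no separation between the impacts and no independence between the scenarios. Its inequality holds without any error term. The proof relies on the following lemma.

**Lemma 3.4.** *The map $G$ is sublinear in $(u,s)$ and non-decreasing in $u$, and $G(u+z,s)=G(u,s)+z$ for $z\in\mathbb R$. If $u$ is $s$-regular and $s'\ge s$, then $G(u,s)\le G(u,s')$.*

*Proof.* The triples $(y,u,s)$ satisfying (3) form a convex cone. This cone is stable when $u$ decreases, and when the same constant is added to $y$ and $u$. The first assertions follow.

For the last one, if $s=0$ then $G(u,0)=\mathrm{es}(u_L)\le G(u,s')$. Let $s>0$ and $t\ge u^i_L$. If $t<u^i_\ell$, then $\ell<L$ and $t-u^i_{\ell+1}<sa_{\ell+1}$. By (4),
$$c^i_{\ell+1}(t)>2N_{\ell+1}=8N_\ell>c^i_\ell(t).$$
The maximum over $\ell$ is therefore attained at a level where $t\ge u^i_\ell$. At such a level, $c^i_\ell(t)$ does not decrease when $s$ is replaced by $s'$. Hence $\mathcal Y(u,s')\subset\mathcal Y(u,s)$. ∎

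*Proof of Proposition 3.3.* Consider the event
$$E_X:=\{|\hat\mu^i_\ell-\mu^i|\le\beta\hat\sigma_ia_\ell/3\ \text{ for all } i,\ell\}.$$
We show in the Appendix that $\mathbb P[E_X]\ge1-\eta/3$. On $E_X$, we have $|\hat\mu^i_{\ell+1}-\hat\mu^i_\ell|\le\beta\hat\sigma_ia_{\ell+1}$. No projection is then active, and $u=\hat\mu$.

(i) On $E_X\cap E_Y\cap E_{X+Y}$, we have $u_{X+Y}=u_X+u_Y$. Moreover $s_{X+Y}\le s_X+s_Y$. By Lemma 3.4,
$$G(u_{X+Y},s_{X+Y})\le G(u_X+u_Y,s_X+s_Y)\le G(u_X,s_X)+G(u_Y,s_Y).\tag{8}$$
We conclude by Proposition 3.1.

(ii) We work on $E_X$, where $A^\star\ge\mathrm{es}(\hat\mu_L)$, with equality if $s=0$. For $s>0$, let $y=\hat\mu_L\vee(\mu^{(n_w)}+\varepsilon)$. By (4), $c^i_\ell(y^i)\le4N$ for all $i$. All but at most $n_w-1$ indices satisfy $\mu^i\le\mu^{(n_w)}$, and for these
$$c^i_\ell(y^i)\le\sup_{x>0}x^2\Big(\frac{10}3-\frac{x(\Delta_i+\varepsilon)}s\Big)\le\frac{6s^2}{(\Delta_i+\varepsilon)^2}.$$
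By (7), $y\in\mathcal Y(u,s)$. Finally, $y\le(\mu\vee\mu^{(n_w)})+\max\{\varepsilon,\|\hat\mu_L-\mu\|_\infty\}$ and $\mathrm{es}(\mu\vee\mu^{(n_w)})=\mathrm{ES}(X)$.

(iii) Adding $M\mathbf 1_I$ to the book shifts the rows of $u$ indexed by $I$ and leaves $s$ unchanged. Take $y^i=u^i_L+M$ on $I$ and $y^i=M/2$ elsewhere. For $M$ large, this vector satisfies (3) for the shifted array, by (4) and $B\ge4n_wN$. Thus $e_M=n_w^{-1}\sum_{i\in I}(u^i_L-\mu^i)$ for all large $M$. On $E_X$, this coincides with a centred Gaussian variable of standard deviation at most $d$. Such a variable exceeds $4d$ in absolute value with probability below $10^{-4}$, and $\eta/3+10^{-4}<1/16$. ∎

**Remark 3.5.** Some condition on the tails is necessary. Suppose that $A$ is $\eta$-sub-additive and $N$-accurate on all bounded books, with $N\ge25$. Take $X=h1_F\mathbf 1_i$, where $F$ has probability $25/N$, and $Y=M\mathbf 1_I$ with $I\ni i$. Let $R_i$ refer to the run on the zero book. Then $A(X)=A(0)$ outside an event of probability $25\,\mathbb E[R_i]/N$. Since $d\le5h/(n_wN)$, accuracy gives $A(X+Y)-A(Y)\ge3h/(n_wN)$ with probability at least $7/8-o(1)$ as $M\to\infty$. Letting $h\to\infty$ and summing over $i$, we get $K\ge(7/8-\eta)n_sN/25$.

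### 3.4 Exact coherence in expectation

Let each scenario now use its own block of $N$ paths. This changes neither the number of entries read nor the results above.

**Proposition 3.6.** *For any choice of the parameters of Section 3.1, the map $X\mapsto\mathbb E[A^\star(X)]$ is sub-additive, positively homogeneous, monotone and cash additive on $\mathcal G$.*

*Proof.* The entries in these blocks have the law of $(\mu^i+\sigma_i\xi^i_j)$, with independent standard Gaussian variables $\xi^i_j$. Consider this table for all $(\mu,\sigma)\in\mathbb R^{n_s}\times\mathbb R^{n_s}$, allowing negative $\sigma_i$. Let $\zeta$ and $\chi_i$ be the values of $u$ and $\hat\sigma_i$ for the table $\xi$. The projections commute with affine maps of each row, so that
$$u^i_\ell=\mu^i+\sigma_i\zeta^i_\ell,\qquad s=\beta\max_i|\sigma_i|\chi_i .$$
For fixed $\xi$, the array $u$ is linear in $(\mu,\sigma)$, the scale $s$ is sublinear, and $u$ is $s$-regular. As in (8), $G(u,s)$ is then sublinear in $(\mu,\sigma)$. So is its expectation $g(\mu,\sigma)$, which equals $\mathbb E[A^\star]$ by Proposition 3.1.

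By symmetry of the rows of $\xi$, $g$ is even in each $\sigma_i$. Being convex, it is non-decreasing in each $\sigma_i\ge0$. Since $\sigma_{X+Y}\le\sigma_X+\sigma_Y$ coordinatewise,
$$g(\mu_{X+Y},\sigma_{X+Y})\le g(\mu_X+\mu_Y,\sigma_X+\sigma_Y)\le g(\mu_X,\sigma_X)+g(\mu_Y,\sigma_Y).$$
If $X\le Y$ in $\mathcal G$, then $Y-X$ is deterministic. Monotonicity and cash additivity therefore follow from Lemma 3.4. ∎

## 4 Optimal computation cost

### 4.1 Matching bounds

Let $K^*_\eta(X,\varepsilon)$ be the smallest budget of an $\eta$-sub-additive and $N$-accurate algorithm such that $\mathbb P[|A(X)-\mathrm{ES}(X)|\le\varepsilon]\ge1/2$. Recall the definition (1) of $H_\eta$.

**Corollary 4.1.** *There are universal constants $c,C>0$ with the following property. Let $X\in\mathcal G$ satisfy $\varsigma_i^2\ge\gamma\bar\sigma^2>0$ for all $i$. Let $0<\eta\le1/(100n_s)$ and $\varepsilon\ge\varepsilon_0:=\bar\sigma\sqrt{2\log(8n_s)/N}$. Then*
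$$\frac{c\,\gamma}{n_w^2}\,H_\eta(\varepsilon)\le K^*_\eta(X,\varepsilon)\le C\big(H_\eta(\varepsilon)+n_s\log(1/\eta)\big).$$

The threshold $\varepsilon_0$ is the usual error bound of the uniform algorithm. Equal variances and a common correlation $\rho\in[0,1)$, as in the tests of [6], allow $\gamma=1-\rho$. The term $n_s\log(1/\eta)$ comes from the first step. It is at most $H_\eta(\varepsilon)$ as soon as $N\ge\log(1/\eta)$ and $\Delta_i+\varepsilon\le\bar\sigma$ for all $i$. The lower bound applies even to algorithms designed for the book $X$, whereas $A^\star$ depends on $(X,\varepsilon)$ only through its budget.

*Proof.* Since $\varepsilon\ge2\bar\sigma/\sqrt N$, the denominator in Proposition 2.4 is at most $9n_w^2(\Delta_i+\varepsilon)^2$. Summing over $i$ accounts for the sum in (1).

For the term $n_wN$, consider the book $M\mathbf 1_I+\xi\mathbf 1_i$, with $i\in I$, and its shift by $9N^{-1/2}\mathbf 1_i$. By accuracy, the laws of the two outputs are at total variation distance at least $7/8-o(1)$. Their relative entropy is at most $81K/(2N)$. Pinsker's inequality gives $K\ge N/27$, which completes the lower bound.

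For the upper bound, let $\Lambda=\log(9n_s^2/\eta)\le3\log(1/\eta)$. Let $N_1$ be the smallest even integer not below $\max\{100\Lambda,N/n_s\}$, so that $n_sN_1\le N+102\,n_s\Lambda$. With at least $N$ paths per scenario, all the sample means are within $\varepsilon_0$ of $\mu$ with probability at least $3/4$. If $N\le N_1$, the uniform algorithm is therefore suitable.

Otherwise, take the smallest $L$ such that $N_L\ge N$. Then $N_L<4N$ and $L\le n_s$. Apply Proposition 3.3 with $\kappa=1$, with $N_L$ in place of $N$, and with
$$B=4n_wN_L+\sum_i\min\Big\{4N_L,\frac{24\beta^2\bar\sigma^2}{(\Delta_i+\varepsilon)^2}\Big\}.$$
This is at most a universal multiple of $H_\eta(\varepsilon)$. Chernoff's bound for the $\chi^2$ law gives $\mathbb P[\hat\sigma_i>2\sigma_i]\le(4e^{-3})^{N_1/4}\le e^{-\Lambda}$, so (7) holds with probability at least $1-\eta$. The error is then at most $\varepsilon$ with probability at least $3/4-2\eta$. Proposition 3.1 bounds the budget. ∎

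### 4.2 The case of a linear indifference zone

Take $\Delta_i=(i-n_w)_+\delta_0$, the profile used in [6] to model actual books, and $\varepsilon=\varepsilon_0$. Set
$$k_\eta=\frac{\bar\sigma}{\delta_0}\sqrt{\frac{\log(1/\eta)}N}.$$
The terms of (1) with $i-n_w\le k_\eta$ are of order $N$. The others are at most $Nk_\eta^2/(i-n_w)^2$. Up to universal constants,
$$H_\eta(\varepsilon_0)\asymp N\min\{n_s,\ n_w+k_\eta\}.$$
On such books, the cost is that of pricing in full about $k_\eta$ scenarios besides the worst ones. This number grows only like $\sqrt{\log(1/\eta)}$, until one reaches the cost of the uniform algorithm.

## 5 Conclusion

Fast detection of the worst scenarios is incompatible with almost sure sub-additivity. It is compatible with sub-additivity at any confidence level below one, at the cost (1), and with exact coherence in expectation on Gaussian books.

The constant in Proposition 2.3 is sharp. The other constants are far from optimized, and the bounds of Corollary 4.1 differ by a factor of order $n_w^2/\gamma$. We have not tested the algorithm numerically, and its constants would need tuning for $n_s=253$. We also leave open whether a fast algorithm with a fixed budget can be sub-additive in expectation on all square integrable books.

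## Appendix: Probability of the event $E_X$

Fix $i$ with $\sigma_i>0$, the other case being trivial. Under Assumption 1, Bernstein's inequality [7, Theorem 2.10] states that
$$\mathbb P\Big[|\hat\mu^i_\ell-\mu^i|>\sigma_i\Big(\sqrt{2\Lambda/N_\ell}+\kappa\Lambda/N_\ell\Big)\Big]\le2e^{-\Lambda}.$$
Since $N_\ell\ge100\kappa^2\Lambda$, this threshold is at most $1.52\,\sigma_i\sqrt\Lambda\,a_\ell$.

Next, $\hat\sigma_i^2$ is the mean of $N_1/2$ independent copies of $W=(X^i_2-X^i_1)^2/2\ge0$. We have $\mathbb E[W]=\sigma_i^2$ and $\mathbb E[W^2]\le7.5\,\kappa^2\sigma_i^4$. The lower tail inequality for non-negative variables [10] gives
$$\mathbb P[\hat\sigma_i^2\le\sigma_i^2-t]\le\exp\Big(-\frac{N_1t^2}{4\,\mathbb E[W^2]}\Big).$$
With $t=5\sigma_i^2/9$, we obtain $\mathbb P[\hat\sigma_i\le2\sigma_i/3]\le e^{-N_1/(100\kappa^2)}\le e^{-\Lambda}$.

Outside these events, $|\hat\mu^i_\ell-\mu^i|\le2.28\,\hat\sigma_i\sqrt\Lambda\,a_\ell\le\beta\hat\sigma_ia_\ell/3$. Hence $\mathbb P[E_X^c]\le n_s(2L+1)e^{-\Lambda}\le\eta/3$.

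## References

[1] M. Aichele, I. Cialenco, D. Jelito, M. Pitera. Coherent estimation of risk measures. arXiv:2510.05809.

[2] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath. Coherent measures of risk. *Mathematical Finance* 9, 1999.

[3] M. Babaioff, R. Kleinberg, A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62, 2015.

[4] M. Babaioff, Y. Sharma, A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing* 43, 2014.

[5] V. Bagaria, T. Baharav, G. Kamath, D. Tse. Bandit-based Monte Carlo optimization for nearest neighbors. *IEEE Journal on Selected Areas in Information Theory* 2, 2021.

[6] B. Bouchard, A. Reghai, B. Virrion. Computation of Expected Shortfall by fast detection of worst scenarios. arXiv:2005.12593.

[7] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

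[8] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7, 2006.

[9] H. Föllmer, A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics* 6, 2002.

[10] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4, 2003.

[11] M. Liu, B. L. Nelson, J. Staum. An efficient simulation procedure for point estimation of expected shortfall. *Winter Simulation Conference*, 2010.

[12] S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research* 5, 2004.

[13] O. Maron, A. W. Moore. Hoeffding races: accelerating model selection search for classification and function approximation. *NIPS*, 1993.

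[14] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
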